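# Finite bases of tower size in the description logic $\mathcal{ALC}^{\mathsf{Self}}_{trans}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aiguier, Atif, Bloch and Hudelot showed that the general concept inclusions (GCIs) of $\mathcal{ALC}$ true in a finite model over a finite signature have a finite basis. We extend their theorem to $\mathcal{ALC}$ with test-free regular roles and self restrictions on these roles, a logic whose consequence problem is still in ExpTime. We then prove that the extended theorem admits no elementary bound. Over any fixed finite signature with at least six role names, the smallest basis of a model with $n$ individuals has, in the worst case, the size of a tower of twos of height $n/2+O(\sqrt n)$. Two role names already force linear height, while for one role name doubly exponential size suffices. The finite basis theorem fails if transitive closure is removed from the logic or role intersection is added to it.

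## 1 Introduction

Description logics (DLs) express knowledge through general concept inclusions $C\sqsubseteq D$. A *basis* of a model is a set of GCIs that are true in the model and entail all the others true in it. Baader and Distel [3,7] proved that finite models have finite bases in $\mathcal{EL}$. Aiguier, Atif, Bloch and Hudelot [1] proved the same for $\mathcal{ALC}$ with an argument of Birkhoff: choose one concept for each definable set, and record the action of every constructor on these concepts.

Later work has studied the size of bases. Guimarães, Ozaki, Persia and Sertkaya [10] showed that $\mathcal{EL}^\bot$ bases may need exponential role depth. Hosemann, Jung, Lutz and Rudolph [12] obtained tight doubly exponential size bounds for $\mathcal{EL}$ and $\mathcal{ELI}$, and showed that finite bases need not exist for several classes of existential rules. Theirs is the largest lower bound we know of for a DL in which every finite model has a finite basis.

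Birkhoff's argument needs finitely many constructors. We study what happens past this limit, in the logic that combines the regular roles of Baader's $\mathcal{ALC}_{trans}$ [2] with the self restriction of $\mathcal{SROIQ}$ [11], applied to arbitrary roles. It is a fragment of propositional dynamic logic with loop, so consequence from finitely many GCIs is decidable in exponential time [6,9]. We show that finite models over finite signatures still have finite bases, but that these can be non-elementarily large. With at least six role names, each further level of exponentials asymptotically takes two more individuals, in both the upper and the lower bound.

The difficulty is that a GCI can demand a cycle with a given label but cannot prescribe the kinds of individuals on it. Long cycles must therefore be derived from short ones whichever route the short ones take. Generating words by repeated insertion is a classical subject [8], and the adversarial choice of route is the additional feature here. Our upper bound uses Simon's factorization forests [13] and a nested pigeonhole argument like the one for Zimin patterns. Our lower bound uses a variant of Stockmeyer's nested counters [14]. Carayol and Göller [4] used such counters to obtain tower bounds for Zimin patterns; see also [5].

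Section 2 defines the logic, and Section 3 introduces the types of a finite model. Section 4 proves the finite basis theorem, and Section 5 bounds the size of the basis. Section 6 contains the lower bound. Section 7 treats three neighbouring logics.

## 2 The DL $\mathcal{ALC}^{\mathsf{Self}}_{trans}$

### 2.1 Syntax

Signatures $\Sigma=(N_C,N_R)$ are finite, and $k=|N_R|\ge1$.

**Definition 1 (Roles, concepts and GCIs).** With $r\in N_R$ and $c\in N_C$, roles and concepts are given by
$$R::=r\mid R\circ R\mid R\sqcup R\mid R^+,$$
$$C::=\top\mid c\mid \neg C\mid C\sqcap C\mid \exists R.C\mid \exists R.\mathsf{Self}.$$
The concepts $\bot$, $C\sqcup D$ and $\forall R.C$ are the usual abbreviations. A **GCI** is a sentence $C\sqsubseteq D$.

A role is a regular expression and denotes a language $L(R)\subseteq N_R^+$. Every nonempty regular subset of $N_R^+$ arises in this way. We identify a nonempty word with the composition of its letters. The *size* of an expression is its number of symbols.

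### 2.2 Semantics

A model $\mathcal I$ has a nonempty carrier $\Delta^{\mathcal I}$, a subset $c^{\mathcal I}$ for each concept name and a binary relation $r^{\mathcal I}$ for each role name. We view it as a directed graph with labelled edges. For a word $w$, the relation $w^{\mathcal I}$ consists of the pairs joined by a walk labelled $w$.

**Definition 2 (Loops and evaluation).** The set of **loops** of an individual $x$ is
$$\Lambda^{\mathcal I}(x)=\{w\in N_R^+\mid (x,x)\in w^{\mathcal I}\}.$$
The individual $x$ satisfies $\exists R.\mathsf{Self}$ if $L(R)$ meets $\Lambda^{\mathcal I}(x)$. It satisfies $\exists R.C$ if a walk with label in $L(R)$ leads from $x$ into $C^{\mathcal I}$. The Boolean operators have their usual meaning, and $\mathcal I\models C\sqsubseteq D$ means $C^{\mathcal I}\subseteq D^{\mathcal I}$.

**Example 1.** The GCI $\exists\, hasParent^+.\mathsf{Self}\sqsubseteq\bot$ says that nobody is their own ancestor. The GCI $Husband\sqsubseteq\exists(marriedTo\circ marriedTo).\mathsf{Self}$ says that a husband is married to someone who is married to him.

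**Definition 3 (Basis).** A set $\mathcal T$ of GCIs is a **basis** of $\mathcal I$ if $\mathcal I\models\mathcal T$ and every model of $\mathcal T$ satisfies every GCI true in $\mathcal I$.

Let $\mathrm{bs}_\Sigma(n)$ be the least number such that every $\Sigma$-model with at most $n$ individuals has a basis of at most that size. Theorem 1 will show that it exists. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. Let $\log^*m$ be the least $h$ with $\mathrm{tow}(h)\ge m$.

## 3 Bisimulations, loops and types

A *bisimulation* is a relation between two models such that related individuals satisfy the same concept names, and every $r$-successor of either one is related to an $r$-successor of the other. As in [1], a *morphism* is a map whose graph is a bisimulation. A morphism $\mu:\mathcal J\to\mathcal I$ satisfies $\Lambda^{\mathcal J}(x)\subseteq\Lambda^{\mathcal I}(\mu(x))$, and the inclusion can be strict.

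**Proposition 1 (Preservation).** *Let $Z$ be a bisimulation and $C$ a concept. If all $Z$-related individuals agree on the subconcepts $\exists R.\mathsf{Self}$ of $C$, then they agree on $C$.*

*Proof.* Use induction on $C$. For $\exists R.D$, a walk from one of two related individuals is matched, edge by edge, by a walk from the other with the same label and a related endpoint. The other cases are immediate. ∎

Until the end of Section 5, fix a model $\mathcal I$ with $n$ individuals. Call $[w]=w^{\mathcal I}$ the *value* of the word $w$. The values form a monoid $M$ with at most $2^{n^2}$ elements. Every nonempty word has the value of a nonempty word of length at most $2^{n^2}$, since a longer word has two nonempty prefixes of equal value.

We partition $\Delta^{\mathcal I}$ into classes $A$, each defined by a concept $C_A$, as follows.

1. Start with one class, defined by $\top$.
2. Look for a class $A$ that is split by a concept $D$ of one of these forms: a concept name; $\exists u.\mathsf{Self}$ for a word $u$ with $1\le |u|\le2^{n^2}$; or $\exists r.C_B$ for a current class $B$.
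3. If there is one, replace $A$ by the classes defined by $C_A\sqcap D$ and $C_A\sqcap\neg D$, and return to step 2.

There are fewer than $n$ splits, so the concepts $C_A$ have size $2^{O(n^2)}$.

**Definition 4 (Types and quotient).** The final classes are the **types** of $\mathcal I$. All individuals of a type $A$ have the same loops in $\mathcal I$, and we denote this set by $\Lambda(A)$. The **quotient** $\mathcal Q$ has the types as its carrier, with $A\in c^{\mathcal Q}$ if $A\subseteq c^{\mathcal I}$, and $(A,B)\in r^{\mathcal Q}$ if $A\subseteq(\exists r.C_B)^{\mathcal I}$.

The map sending an individual to its type is a morphism. Hence $(A,B)\in w^{\mathcal Q}$ exactly when some, equivalently every, individual of $A$ has a $w^{\mathcal I}$-successor in $B$. This depends only on $e=[w]$, and we write it $A\xrightarrow{e}B$.

A closed walk at $A$ in $\mathcal Q$ need not have its label in $\Lambda(A)$. For idempotent values it does.

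**Proposition 2.** *If $w$ is nonempty, $[w]$ is idempotent and $A\xrightarrow{[w]}A$, then $w\in\Lambda(A)$.*

*Proof.* Every individual of the finite set $A$ has a $[w]$-successor in $A$. So $(x,x)\in[w]^j=[w]$ for some $x\in A$ and some $j\ge1$. ∎

## 4 A finite basis theorem for the DL $\mathcal{ALC}^{\mathsf{Self}}_{trans}$

### 4.1 Reducible words

**Definition 5 (Reducible word).** A word $w$ is **reducible** if $w=u_1zvzu_2$ with $z$ nonempty, and:

- $[u_1zu_2]=[w]$;
- for every walk in $\mathcal Q$ labelled $z$ there is a factorization $z=z'z''$ such that $z''vz'\in\Lambda(A)$, where $A$ is the type reached after $z'$.

Inserting $z''vz'$ between $z'$ and $z''$ turns $z$ into $zvz$. The second condition says that every route for $z$ offers a place for such an insertion. A word with a reducible factor is itself reducible. We shall show that all long words are reducible.

**Definition 6 (Components and chains).** Let $e\in M$ be idempotent. On the types $A$ with $A\xrightarrow{e}A$, the relation "$A\xrightarrow{e}B$ and $B\xrightarrow{e}A$" is an equivalence. Its classes are the **components** of $e$, and their number is $\mathrm{rk}(e)\le n$.

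An **$e$-chain of order $m$** is a product of $m$ nonempty words of value $e$, called its *links*. Its *cuts* are the $m-1$ positions between consecutive links.

A walk in $\mathcal Q$ labelled by an $e$-chain of order $n+2$ is at the same type at two cuts. It therefore visits a component of $e$ at a cut.

Simon's theorem [13] states that every product in a finite semigroup $M$ has a bracketing tree of height at most $9|M|$ in which the children of any node of degree at least three all have the same idempotent value. Put $\nu=9\cdot2^{n^2}$. Counting leaves gives the following.

> **(S)** Let $N\ge3$. A product of $N^\nu$ nonempty words contains a chain of order $N$ whose links are products of consecutive ones among these words.

**Proposition 3.** *Let $e,f\in M$ be idempotent, and let $P,S\in M$ satisfy $Pe=P$, $eS=S$ and $PS=f$. Then at least $\mathrm{rk}(f)$ components of $e$ consist entirely of types $B$ with $B\xrightarrow{SfP}B$.*

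*Proof.* Choose one type $A$ in each component of $f$. Since $f=Pe^nS$, the pigeonhole principle gives a type $A^*$ with
$$A\xrightarrow{P}A^*\xrightarrow{e}A^*\xrightarrow{S}A.$$
Then $A^*\xrightarrow{SfP}A^*$. As $e(SfP)e=SfP$, the same holds throughout the $e$-component of $A^*$.

If $A_1^*$ and $A_2^*$ lie in one component of $e$, then $A_1$ and $A_2$ are related in both directions by $PeS=f$. So $A_1=A_2$, and the components found are distinct. ∎

Define
$$L_0=(n+k+2)^\nu,\qquad N_h=(n+3)\bigl(k^{2L_h}2^{n^2}+1\bigr),\qquad L_{h+1}=L_hN_h^{\nu},$$
and put $L=L_{\lfloor n/2\rfloor+1}$.

**Proposition 4.** *Every word of length at least $L$ is reducible.*

*Proof.* We prove by induction on $h$:

> Every irreducible word of length at least $L_h$ contains an $e$-chain of order $n+2$ with $\mathrm{rk}(e)\le n-2h$.

For $h=\lfloor n/2\rfloor+1$ the bound on the rank is negative, which gives the proposition. The case $h=0$ follows from (S).

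Take an irreducible word of length at least $L_{h+1}$. Divide its prefix of length $L_{h+1}$ into *segments* of length $L_h$. By (S), it contains an $f$-chain $Y$ of order $N_h$ whose links are products of segments. If $\mathrm{rk}(f)\le n-2h-2$, we are done. We assume $\mathrm{rk}(f)\ge n-2h-1$ and show that $Y$ is reducible, which is a contradiction.

*Recurrent types.* For a position $t$ of $Y$, let $P_t$ and $S_t$ be the values of the parts of $Y$ before and after $t$. Then $P_tS_t=f$, so $g_t=S_tfP_t$ is idempotent. Call a type $A$ *recurrent at $t$* if $A\xrightarrow{g_t}A$.

Each segment $i$ of $Y$ is irreducible. By induction we can fix in it an $e_i$-chain of order $n+2$ with $\mathrm{rk}(e_i)\le n-2h$. All cuts $t$ of this chain have the same $P_t$ and $S_t$, and these satisfy $P_te_i=P_t$ and $e_iS_t=S_t$. By Proposition 3, at most one component of $e_i$ contains a type that is not recurrent at these cuts. Call this component $K_i$, if it exists.

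A *window* is a pair of consecutive segments of $Y$. It is *good* if every walk in $\mathcal Q$ labelled by it is, at some position, at a type recurrent at that position.

*Claim: any $n+2$ consecutive links of $Y$ contain a good window.*

Suppose not, and number the segments of these links $1,\dots,m$. For each $i<m$, some walk on the window $(i,i+1)$ is never at a recurrent type. This walk visits a component of $e_i$ at a cut of the $i$-th chain, and that component must be $K_i$. Likewise it visits $K_{i+1}$ at a cut of the next chain.

For every $i$, fix a type $A_i\in K_i$ that is not recurrent at the cuts of the $i$-th chain, and fix one such cut $t_i$. The factor between any cut of the $i$-th chain and any cut of the next has value $e_i[v_i]e_{i+1}$, where $v_i$ is the word between the chains. This value relates a member of $K_i$ to a member of $K_{i+1}$. It absorbs $e_i$ on the left and $e_{i+1}$ on the right, so it also relates $A_i$ to $A_{i+1}$. Concatenating gives one walk, labelled by the part of $Y$ from $t_1$ to $t_m$, that is at $A_i$ at every position $t_i$.

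This walk crosses $n+1$ cuts of $Y$, so it is at the same type $A$ at two of them. Some $t_i$ lies between these two cuts. Let $P$ be the value of the factor from the first cut to $t_i$, and $S$ the value of the factor from $t_i$ to the second. Then
$$A_i\xrightarrow{S}A\xrightarrow{f}A\xrightarrow{P}A_i .$$
Since $P_{t_i}=fP$ and $S_{t_i}=Sf$, we have $g_{t_i}=SfP$. So $A_i$ is recurrent at $t_i$, contrary to its choice. This proves the claim.

*Reducing $Y$.* Divide $Y$ into $k^{2L_h}2^{n^2}+1$ groups of $n+3$ links. In each group choose a good window within the first $n+2$ links. Two of these windows spell the same word $z$ and start at positions $t<t'$ with $P_t=P_{t'}$. They give a factorization $Y=u_1zvzu_2$ in which $v$ contains a whole link. The first condition of Definition 5 holds because
$$[u_1zu_2]=P_t[zu_2]=P_{t'}[zu_2]=[Y].$$

For the second, take a walk labelled $z$. The first window is good, so there is a factorization $z=z'z''$ such that the type $A$ reached after $z'$ is recurrent at $t+j$, where $j=|z'|$. The word $z''vz'$ is the part of $Y$ between $t+j$ and $t'+j$. Splitting it around a whole link writes its value as $SfP$, with $S_{t+j}=Sf$ and $P_{t'+j}=fP$. Also $P_{t'+j}=P_{t+j}$. Therefore
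$$[z''vz']=S_{t+j}fP_{t+j}=g_{t+j}.$$
Proposition 2 gives $z''vz'\in\Lambda(A)$. Hence $Y$ is reducible. ∎

### 4.2 The basis

**Theorem 1 (Finite basis).** *Every finite model over a finite signature has a finite basis in $\mathcal{ALC}^{\mathsf{Self}}_{trans}$.*

*Proof.* Let $\mathcal T$ consist of the following GCIs, for all types $A,B$ and all names $c,r$:

1. $\top\sqsubseteq\bigsqcup_AC_A$, and $C_A\sqcap C_B\sqsubseteq\bot$ when $A\ne B$;
2. whichever of $C_A\sqsubseteq c$ and $C_A\sqsubseteq\neg c$ holds in $\mathcal I$;
3. whichever of $C_A\sqsubseteq\exists r.C_B$ and $C_A\sqsubseteq\neg\exists r.C_B$ holds in $\mathcal I$;
4. $C_A\sqsubseteq\neg\exists R_A.\mathsf{Self}$, where $R_A$ denotes the regular language $N_R^+\setminus\Lambda(A)$, unless this language is empty;
5. $C_A\sqsubseteq\exists u.\mathsf{Self}$ for every $u\in\Lambda(A)$ with $|u|<L$.

All of these hold in $\mathcal I$. Let $\mathcal J\models\mathcal T$. By (1), each individual $x$ of $\mathcal J$ satisfies $C_A$ for exactly one type $A=\mu(x)$. By (2) and (3), $\mu:\mathcal J\to\mathcal Q$ is a morphism. By (4), $\Lambda^{\mathcal J}(x)\subseteq\Lambda(\mu(x))$.

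We prove the reverse inclusion for all $x$ at once, by induction on the length of $w\in\Lambda(\mu(x))$. If $|w|<L$, use (5). Otherwise Proposition 4 gives $w=u_1zvzu_2$ as in Definition 5. The shorter word $u_1zu_2$ has the same value, so it lies in $\Lambda(\mu(x))$. By induction it labels a closed walk at $x$.

Apply $\mu$ to the part of this walk labelled $z$. We obtain $z=z'z''$ such that the individual $y$ reached after $u_1z'$ satisfies $z''vz'\in\Lambda(\mu(y))$. This word is also shorter than $w$, so it labels a closed walk at $y$. Inserting that walk gives a closed walk at $x$ labelled $w$.

Thus $\{(x,y)\mid y\in\mu(x)\}$ is a bisimulation between $\mathcal J$ and $\mathcal I$ whose related individuals have the same loops. By Proposition 1, every individual of $\mathcal J$ satisfies the same concepts as some individual of $\mathcal I$. So $\mathcal J$ satisfies every GCI true in $\mathcal I$. ∎

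The GCIs common to finitely many finite models are those of their disjoint union, so they too have a finite basis.

## 5 Computing the basis and bounding its size

The construction is effective. One computes the types as in Section 3, converts automata into the expressions $R_A$, and lists the loops of length less than $L$.

**Theorem 2 (Upper bound).** *For every fixed finite signature $\Sigma$,*
$$\log^*\mathrm{bs}_\Sigma(n)\le n/2+\log^*n+O(1).$$
*If $\Sigma$ has only one role name, then $\mathrm{bs}_\Sigma(n)\le2^{2^{O(n^2)}}$.*

*Proof.* The language $N_R^+\setminus\Lambda(A)$ has a deterministic automaton with at most $2^n+1$ states. So the GCIs (1)–(4) have total size $2^{2^{O(n)}}$. The GCIs (5) have total size at most $2^{O(n^2)}L^2k^L$.

If $k=1$, then $N_h$ does not depend on $h$, and $L\le2^{2^{O(n^2)}}$.

In general, put $\ell=\log_2L_h$, so that $\ell\ge\nu\log_2(n+k+2)$. Then
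$$\log_2L_{h+1}\le\ell+\nu\log_2(n+3)+2L_h\nu\log_2k+\nu(n^2+1)\le2\ell+2L_h\ell+\ell^2\le L_h^2 .$$
Hence $L_{h+1}^3\le2^{L_h^3}$. It follows that
$$\log^*L\le\lfloor n/2\rfloor+1+\log^*(L_0^3)\le n/2+\log^*n+O(1).$$
Passing from $L$ to the size of $\mathcal T$ adds only a constant to this height. ∎

## 6 Models without small bases

We construct a model with a very long loop $w$ at an individual $o$. Every shorter loop at $o$ can be given a route from which $w$ cannot be recovered by insertions.

### 6.1 The model

We use six role names $\mathsf a,\mathsf b,\bar{\mathsf a},\bar{\mathsf b},\mathsf m,\mathsf t$, and write $\Gamma$ for the set of the first five. Let $g\ge5$ and $d=g^2$.

**Definition 7 (The model $\mathcal I_g$).** The individuals are $o,p,q$, the individuals $\gamma_1,\dots,\gamma_{4g+2}$, and two *grids* of individuals $\alpha_{i,j}$ and $\beta_{i,j}$ with $i,j\in\mathbb Z/g\mathbb Z$. For $0\le i,j<g$ and $h=ig+j$, we also write $\alpha_h$ and $\beta_h$. The edges are as follows.

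- In each grid, $\mathsf a$ leads from $(i,j)$ to $(i-1,j)$, $\mathsf b$ leads from $(i,j)$ to $(i,j-1)$, and $\mathsf m$ leads from $(i,j)$ to itself.
- On the grids, $\bar{\mathsf a}$ acts like $\mathsf a$, except that it leads from $\alpha_{0,j}$ to $\beta_{-1,j}$ and is undefined at $\beta_{0,j}$.
- On the grids, $\bar{\mathsf b}$ acts like $\mathsf b$, except that it leads from $\alpha_{0,0}$ to $\beta_{0,-1}$ and is undefined at $\beta_{0,0}$.
- For each letter of $\Gamma$ there are edges $p\to p$, $q\to q$, $p\to\gamma_1$, $\gamma_i\to\gamma_{i+1}$ for $i<4g+2$, and $\gamma_i\to q$ for all $i$.
- There are $\mathsf m$-edges $p\to\alpha_h$ and $\beta_h\to q$ for all $h$.
- There are $\mathsf t$-edges from $o$ to $p$, to $\gamma_1$ and to every $\beta_h$. There are $\mathsf t$-edges to $o$ from $q$, from every $\gamma_i$ and from every $\alpha_h$.

Any further role names are empty. Concept names, if there are any, are interpreted arbitrarily.

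The model has $n_g=2g^2+4g+5$ individuals. Its $\mathsf t$-edges are exactly the edges incident with $o$. Hence every loop at $o$ is a product of words from $\mathsf t\Gamma^*\mathsf t$.

**Definition 8 (Codewords).** The **codewords of level $0$** are the six words $\mathsf a^i\mathsf b^g\mathsf a^{g-i}$ with $0\le i\le5$. For $1\le\ell<d$, write $\ell=i_0g+j_0$ with $0\le i_0,j_0<g$. The only **codeword of level $\ell$** is
$$\sigma_\ell=\bar{\mathsf a}^{\,i_0}\,\bar{\mathsf b}^{\,j_0}\,\mathsf b^{g-j_0}\,\mathsf a^{g-i_0}.$$

**Proposition 5.** *A codeword of level at most $h$ leads from $\alpha_h$ only to $\alpha_h$, and from $\beta_h$ only to $\beta_h$. A codeword of level greater than $h$ leads from $\alpha_h$ only to $\beta_h$, and labels no walk from $\beta_h$.*

*Proof.* The four letters used in codewords act as partial functions on the grids, and each codeword restores both coordinates. Level $0$ uses no barred letter, so consider $\sigma_\ell$ read from $(i,j)$. The factor $\bar{\mathsf a}^{\,i_0}$ meets its exceptional case once if $i<i_0$, and never otherwise. The factor $\bar{\mathsf b}^{\,j_0}$ then meets its exceptional case once if $i=i_0$ and $j<j_0$, and never otherwise. So there is one exceptional step if $ig+j<\ell$, and none otherwise. ∎

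### 6.2 A long loop

**Definition 9 (Counters).** We define sets $B_0,\dots,B_{d-1}$ of sequences of codewords. The set $B_0$ consists of the six codewords of level $0$. Given $B_h$, of cardinality $2\kappa_h$, split it into pairs numbered $1,\dots,\kappa_h$. The **index** of a member of $B_h$ is the number of its pair. Put
$$B_{h+1}=\{X_1\,\sigma_{h+1}\,X_2\,\sigma_{h+1}\cdots\sigma_{h+1}\,X_{\kappa_h}\mid X_i\in B_h\text{ has index }i\}.$$

All members of $B_h$ have the same number $\lambda_h$ of codewords. We have $\kappa_0=3$ and $\kappa_{h+1}=2^{\kappa_h-1}$, so $\kappa_h\ge\mathrm{tow}(h)+2$ by induction.

For a sequence $U=c_1\cdots c_s$ of codewords, put $\langle U\rangle=\mathsf mc_1\mathsf m\cdots\mathsf mc_s\mathsf m$. Fix $W\in B_{d-1}$ and let
$$w=\mathsf t\langle W\rangle\mathsf t .$$
Then $|w|>\kappa_{d-2}>\mathrm{tow}(d-2)$. The walk $o,p,\dots,p,\gamma_1,o$ shows that $w$ is a loop at $o$.

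The *$h$-pieces* of a sequence are the parts left after cutting it at all codewords of level greater than $h$. For $h\le d-2$, the $h$-pieces of $W$ lie in $B_h$ and obey two rules:

- The first piece has index $1$, and the last has index $\kappa_h$.
- Consecutive pieces have indices $i,i+1$ if $\sigma_{h+1}$ separates them. They have indices $\kappa_h,1$ if a codeword of higher level separates them.

Conversely, if the $h$-pieces of a sequence lie in $B_h$ and obey these rules, then its $(h+1)$-pieces lie in $B_{h+1}$.

**Definition 10 (Probes).** A **short probe** is a word of length between $2$ and $4g+3$. A **long probe** is a word $\langle X\sigma_\ell X'\rangle$, $\mathsf t\langle X\rangle$ or $\langle X\rangle\mathsf t$, where $h\le d-2$, $X,X'\in B_h$ and $\ell>h$.

**Proposition 6.** *Every word $u\in\mathsf t\Gamma^*\mathsf t$ shorter than $w$ contains, as a factor, a probe that does not occur in $w$.*

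*Proof.* Suppose that every probe occurring in $u$ occurs in $w$.

The prefix of $u$ of length $\min(|u|,4g+3)$ begins with $\mathsf t$ and occurs in $w$, so it is a prefix of $w$. It cannot be all of $u$, because $u$ ends with $\mathsf t$. So $u$ begins with $\mathsf t\mathsf mc\mathsf m$ for a codeword $c$ of level $0$.

In $w$, a factor $\mathsf mc\mathsf m$ with $c$ a codeword continues in one of two ways. Either $\mathsf t$ follows and $c$ has level $0$, or $c'\mathsf m$ follows, where $c'$ is a codeword and exactly one of $c,c'$ has level $0$. Since $|\mathsf mc\mathsf mc'\mathsf m|=4g+3$, the short probes force the same in $u$. Hence $u=\mathsf t\langle U\rangle\mathsf t$, where the $0$-pieces of $U$ lie in $B_0$.

Suppose that the $h$-pieces of $U$ lie in $B_h$, with $h\le d-2$. For consecutive pieces $X,X'$ separated by $\sigma_\ell$, the probe $\langle X\sigma_\ell X'\rangle$ occurs in $w$. As $X$ and $X'$ have $\lambda_h$ codewords each, they are consecutive $h$-pieces of $W$ separated by $\sigma_\ell$. The other two kinds of long probe show that $U$ and $W$ have the same first $h$-piece and the same last $h$-piece. So $U$ obeys both rules, and its $(h+1)$-pieces lie in $B_{h+1}$.

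By induction $U\in B_{d-1}$. Then $|u|=|w|$, a contradiction. ∎

An *expansion* of a walk is obtained by inserting closed walks at any of its inner positions.

**Proposition 7.** *Every word $u\in\mathsf t\Gamma^*\mathsf t$ shorter than $w$ labels a closed walk $\omega_u$ at $o$ that has no expansion labelled $w$.*

*Proof.* Fix an occurrence in $u$ of a probe $\varphi$ that does not occur in $w$. Let $\omega_u$ read the letters before $\varphi$, if any, by moving to $p$ and staying there. Let it read the letters after $\varphi$, if any, by staying at $q$ and finally returning to $o$. It reads $\varphi$ as follows.

1. If $\varphi$ is short, it passes through $\gamma_1,\dots,\gamma_{|\varphi|-1}$.
2. If $\varphi=\langle X\sigma_\ell X'\rangle$, the first edge is $p\to\alpha_h$ and the last is $\beta_h\to q$.
3. If $\varphi=\mathsf t\langle X\rangle$, the first edge is $o\to\beta_h$ and the last is $\beta_h\to q$.
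4. If $\varphi=\langle X\rangle\mathsf t$, the first edge is $p\to\alpha_h$ and the last is $\alpha_h\to o$.

In cases 2–4, Proposition 5 supplies the walk in the grids between the two edges.

Suppose that an expansion of $\omega_u$ is labelled $w$. Both $u$ and $w$ contain $\mathsf t$ exactly twice, so the inserted walks avoid $o$. Consider the part of the expansion from the first to the last of the edges that read $\varphi$, and let $\varphi'$ be its label. Then $\varphi'$ occurs in $w$ and is obtained from $\varphi$ by insertions. We show that $\varphi'=\varphi$, which is a contradiction.

In case 1 nothing can be inserted, since every nonempty closed walk at a $\gamma_i$ visits $o$.

In the other cases, the walk stays in the grids between the two edges, because without visiting $o$ it cannot leave the grids and come back. As $\varphi'$ is a factor of $w$, it has the form $\langle V\rangle$, $\mathsf t\langle V\rangle$ or $\langle V\rangle\mathsf t$ respectively, for a factor $V$ of $W$. We apply Proposition 5.

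- In case 2, the walk goes from $\alpha_h$ to $\beta_h$. So $V$ has exactly one codeword of level greater than $h$, and hence at most $2\lambda_h+1$ codewords.
- In cases 3 and 4, it begins and ends in the same grid. So $V$ has no codeword of level greater than $h$, and hence at most $\lambda_h$ codewords.

In each case $|\varphi'|\le|\varphi|$, so nothing was inserted. ∎

### 6.3 The lower bound

**Theorem 3 (Lower bound).** *Let $g\ge5$. Every basis of $\mathcal I_g$ contains a subconcept $\exists R.\mathsf{Self}$ in which $R$ has size at least $\mathrm{tow}(g^2-3)$. This remains true if consequence is taken over finite models only.*

*Proof.* Write $\mathcal I=\mathcal I_g$ and $n=n_g$. We build a finite model $\mathcal J$ and a map $\mu:\mathcal J\to\mathcal I$.

- Take an individual $x_0$ with $\mu(x_0)=o$.
- For each $u\in\mathsf t\Gamma^*\mathsf t$ shorter than $w$, add a directed cycle through $x_0$ labelled $u$, with fresh inner individuals. Let $\mu$ map it along $\omega_u$.
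- At each inner individual $x$ of each cycle, attach a fresh copy of $\mathcal I$ by identifying $x$ with the copy of $\mu(x)$.
- Add one more copy $\mathcal I'$ of $\mathcal I$, with $\mathsf t$-edges from $x_0$ to the copies of all successors of $o$.

On each copy, $\mu$ is the natural map. Concept names are pulled back along $\mu$. Then $\mu$ is a morphism.

*The loops of $\mathcal J$.* Every $x\ne x_0$ lies in a copy of $\mathcal I$, so it has exactly the loops of $\mu(x)$. Every loop at $x_0$ is a loop at $o$. Conversely, a loop at $o$ shorter than $w$ is a product of labels of the added cycles, so it is a loop at $x_0$.

The word $w$ is not a loop at $x_0$. A closed walk at $x_0$ cannot enter $\mathcal I'$, from which there is no return. If it uses $\mathsf t$ only twice, it goes once around one added cycle, with closed excursions into the attached copies. Its image is then an expansion of some $\omega_u$, and Proposition 7 excludes the label $w$.

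In $\mathcal I$, only $o$ has the loop $\mathsf{tmt}$. Therefore
$$\exists(\mathsf{tmt}).\mathsf{Self}\sqsubseteq\exists w.\mathsf{Self}$$
holds in $\mathcal I$ and fails in $\mathcal J$ at $x_0$. So every basis of $\mathcal I$ contains a GCI that fails in $\mathcal J$.

*Small GCIs true in $\mathcal I$ hold in $\mathcal J$.* Let $R$ satisfy $n(|R|+1)\le|w|$. The language $L(R)$ has a nondeterministic automaton with at most $|R|+1$ states. If $L(R)$ meets $\Lambda^{\mathcal I}(o)$, the product of this automaton with $\mathcal I$ yields a common word of length less than $n(|R|+1)$. That word is a loop at $x_0$. Hence every $x$ agrees with $\mu(x)$ on $\exists R.\mathsf{Self}$. By Proposition 1, $\mathcal J$ satisfies every GCI true in $\mathcal I$ whose self restrictions use only such roles.

Put $\tau=\mathrm{tow}(d-3)$, so that $\tau\ge3d\ge n$. Every basis must contain a subconcept $\exists R.\mathsf{Self}$ with
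$$n(|R|+1)>|w|>2^\tau\ge n\tau .$$
Thus $|R|\ge\tau$. ∎

The theorem needs no concept names. It holds equally when every individual has a concept name of its own, so the size does not come from the cost of telling individuals apart.

**Theorem 4 (Height of the tower).** *Let $\Sigma$ be a fixed finite signature. If $\Sigma$ has at least six role names, then*
$$n/2-O(\sqrt n)\ \le\ \log^*\mathrm{bs}_\Sigma(n)\ \le\ n/2+\log^*n+O(1).$$
*If $\Sigma$ has at least two role names, then $\log^*\mathrm{bs}_\Sigma(n)=\Theta(n)$.*

*Proof.* The upper bounds are Theorem 2. For six role names, take the largest $g$ with $n_g\le n$. Then $g^2\ge n/2-O(\sqrt n)$, and Theorem 3 applies.

For two role names, encode the six letters by distinct words of length three. Replace each edge of $\mathcal I_g$ by a private path spelling the code of its label. The new model has $O(g^2)$ individuals, and its closed walks at $o$ are exactly the subdivisions of the old ones.

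No expansion of a subdivided $\omega_u$ spells the code $\hat w$ of $w$. Such an expansion would subdivide a closed walk labelled $w$, so the inserted walks would avoid $o$. In the proof of Proposition 7, the first and last edges that read $\varphi$ lie on no closed walk avoiding $o$. In case 1 this holds for all edges that read $\varphi$. Nothing is therefore inserted inside the corresponding paths. In cases 2–4, the bound $|\varphi'|\le|\varphi|$ used only these two edges and the fact that the whole walk is labelled $w$. So again $\varphi$ would occur in $w$.

Now build $\mathcal J$ from the subdivided model and walks as in Theorem 3. As the violated GCI, take $C_A\sqsubseteq\exists\hat w.\mathsf{Self}$, where $A$ is the type of $o$. The concept $C_A$ has size $2^{O(g^4)}$, so for large $g$ it is preserved and holds at $x_0$. The same argument shows that every basis has size at least $|\hat w|/O(g^2)$. This is a tower of height $\Omega(g^2)$. ∎

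Sharing subexpressions saves at most one exponential, so Theorem 4 also holds for bases stored with sharing.

## 7 Neighbouring logics

Theorems 1 and 4 both depend on the choice of role constructors. The first example uses odd cycles; compare Example 1 of [12].

**Proposition 8.** *If $R^+$ is removed from the logic, the model with $r^{\mathcal I}=\{(1,2),(2,1)\}$ on $\{1,2\}$ and no concept names has no finite basis.*

*Proof.* Let $\mathcal J$ be a cycle of odd length $N\ge3$ with $r$-edges in both directions. The total relation between $\mathcal J$ and $\mathcal I$ is a bisimulation. In both models, the loops of length less than $N$ are the words of even length. Roles now denote finite languages. By Proposition 1, any given finite set of GCIs true in $\mathcal I$ therefore holds in $\mathcal J$ for large $N$. But $\exists r^N.\mathsf{Self}\sqsubseteq\bot$ holds in $\mathcal I$ and fails in $\mathcal J$. ∎

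In the next two statements, roles are interpreted as binary relations in the usual way.

**Proposition 9.** *If role intersection $R\sqcap S$ is added to the logic, the model with $r^{\mathcal I}=\{(0,1),(0,2),(1,2),(2,1)\}$ on $\{0,1,2\}$ and no concept names has no finite basis.*

*Proof.* Put $F_1=r$ and $F_{j+1}=r\sqcap(F_j\circ r)$. An individual satisfies $\exists F_j.\top$ exactly when some walk with $j$ vertices lies among its successors. For $j\ge2$, only $0$ does so in $\mathcal I$. Hence $\mathcal I\models\exists F_2.\top\sqsubseteq\exists F_j.\top$ for all $j$.

Let $\mathcal T$ be a finite set of GCIs true in $\mathcal I$. Let $\mathcal S$ be the set of subconcepts of $\mathcal T$ and of $\exists F_2.\top$. For each $\exists R.C\in\mathcal S$ true at $0$, unfolding $R$ by series and parallel composition gives a finite acyclic graph whose source and sink are related by $R$. This graph has an edge-preserving map to $\mathcal I$ that sends the source to $0$ and the sink into $C^{\mathcal I}$.

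Identify the sources of these graphs into one individual $x_0$. At every other vertex, attach a copy of $\mathcal I$ at the image of that vertex. This gives a model $\mathcal J$ and an edge-preserving map $\mu:\mathcal J\to\mathcal I$.

By induction, $x$ and $\mu(x)$ agree on all concepts in $\mathcal S$. Indeed, $\mu$ preserves all roles, and witnesses in the other direction come from the copies or, at $x_0$, from the chosen graphs. Self restrictions are false at both $x_0$ and $0$. So $\mathcal J\models\mathcal T$. The successors of $x_0$ span a finite acyclic graph, so $\exists F_2.\top\sqsubseteq\exists F_j.\top$ fails in $\mathcal J$ for large $j$. ∎

A *test* is a role $id(C)$, interpreted as the identity relation on $C^{\mathcal I}$. Tests let a GCI prescribe the route of a loop, and the tower then disappears.

**Proposition 10.** *If tests are added to $\mathcal{ALC}^{\mathsf{Self}}_{trans}$, then over a fixed finite signature every model with $n$ individuals has a basis of size $2^{2^{O(n)}}$.*

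*Proof.* Treat a triple $(A,r,B)$ as a letter standing for $id(C_A)\circ r\circ id(C_B)$. Run the procedure of Section 3 with words $u$ over the triples of the current classes. The resulting concepts $C_A$ have size $2^{O(n^3)}$. Define $\Lambda(A)$ over the final triples. Take the GCIs (1)–(4) of Theorem 1, together with (5) for words of at most $n$ triples. This set has the stated size.

A longer word in $\Lambda(A)$ labels a closed walk in $\mathcal I$ that repeats an individual, of some type $B$, within its first $n$ steps. So the word is $u_1vu_2$, where $v\in\Lambda(B)$ and $u_1u_2\in\Lambda(A)$ are both shorter. In any model of our GCIs, the triples force a walk labelled $u_1u_2$ to be at type $B$ after $u_1$. So $v$ can be inserted there. By induction, each individual of type $A$ has exactly the loops $\Lambda(A)$.

Finally, induction on concepts shows that individuals of the same type, in $\mathcal I$ or in such a model, satisfy the same concepts. The tests in a role $R$ depend only on types by the induction hypothesis. So whether a walk matches $R$ depends only on its initial type and its word of triples, and the argument of Proposition 1 applies. ∎

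## 8 Conclusion

The finite basis theorem for $\mathcal{ALC}$ extends to test-free regular roles with self restrictions, but no construction of bases in that logic has elementary output size once there are two role names. With six role names, the height of the tower is asymptotically half the number of individuals. Thus exponential-time reasoning and the existence of finite bases together do not imply an elementary bound on these bases. We have not determined the leading constant for two to five role names, or the exact order of the error term in Theorem 4.

## References

1. M. Aiguier, J. Atif, I. Bloch, C. Hudelot, A finite basis theorem for the description logic $\mathcal{ALC}$, arXiv:1502.07634, 2015.
2. F. Baader, Augmenting concept languages by transitive closure of roles: an alternative to terminological cycles, in: IJCAI 1991, pp. 446–451.
3. F. Baader, F. Distel, A finite basis for the set of $\mathcal{EL}$-implications holding in a finite model, in: ICFCA 2008, LNCS 4933, pp. 46–61.
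4. A. Carayol, S. Göller, On long words avoiding Zimin patterns, arXiv:1902.05540.
5. D. Conlon, J. Fox, B. Sudakov, Tower-type bounds for unavoidable patterns in words, arXiv:1704.03479.
6. R. Danecki, Propositional dynamic logic with strong loop predicate, in: MFCS 1984, LNCS 176, pp. 573–581.
7. F. Distel, Learning description logic knowledge bases from data using methods from formal concept analysis, Ph.D. thesis, TU Dresden, 2011.
8. A. Ehrenfeucht, D. Haussler, G. Rozenberg, On regularity of context-free languages, Theoretical Computer Science 27 (1983) 311–332.
9. S. Göller, M. Lohrey, C. Lutz, PDL with intersection and converse: satisfiability and infinite-state model checking, Journal of Symbolic Logic 74 (2009) 279–314.
10. R. Guimarães, A. Ozaki, C. Persia, B. Sertkaya, Mining $\mathcal{EL}$ bases with adaptable role depth, arXiv:2102.10689, 2021.
11. I. Horrocks, O. Kutz, U. Sattler, The even more irresistible $\mathcal{SROIQ}$, in: KR 2006, pp. 57–67.
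12. S. Hosemann, J. C. Jung, C. Lutz, S. Rudolph, Fitting ontologies and constraints to relational structures, arXiv:2508.13176, 2025.
13. I. Simon, Factorization forests of finite height, Theoretical Computer Science 72 (1990) 65–94.
14. L. J. Stockmeyer, The complexity of decision problems in automata theory and logic, Ph.D. thesis, MIT, 1974.
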